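# A Short Convergence Proof for Structure-aware Embedding Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-aware Embedding Evolution (SEvo) trains recommendation embeddings by passing each update through a truncated Neumann series of a normalized adjacency matrix. Xu et al. proved that this filter smooths an update without reversing it, and that the resulting gradient method converges at rate $\mathcal O(C/((1-\beta)^2T))$, or $\mathcal O(C/((1-\beta)T))$ after rescaling. We give a short, self-contained proof of these results. One line bounds the spectrum of the filter, and completing a square turns that bound into both rates at once. The argument needs no parity cases, auxiliary norms or limits. It also gives explicit constants, uniform in the number of layers and at least as good as the original ones. For an odd number of layers, the bound is tight within a factor of 8.

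## 1 Introduction

A recommender system often knows in advance which items are related, and this knowledge can be stored in a weighted graph. Xu, Wang, Wang and Zhang [9] proposed to use the graph inside the optimizer. Their method, SEvo, replaces the variation $\Delta\mathbf E$ of an embedding matrix $\mathbf E$ by a smoothed version:
$$
\mathbf E_{t+1}=\mathbf E_t+\psi(\Delta\mathbf E_t).
$$
A parameter $\beta\in[0,1)$ controls the amount of smoothing. Since $\psi$ changes the direction of each step, it is not clear that training still converges.

The main result of [9] answers this in two stages. Its Theorem 1 determines when two natural choices of $\psi$ preserve descent, and its Theorem 2 gives convergence rates for the Neumann series. Both rest on a lower bound for the eigenvalues of that series. To obtain it, the original proof truncates the sum to odd degree, differentiates to locate the minimum, and pairs consecutive terms. Estimates in a quadratic norm and two limits as $\beta\to1$ then give the rates.

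Our observation is that the minimum need not be located. For $|x|\le\beta$,
$$
1+x+\cdots+x^L=\frac{1-x^{L+1}}{1-x}\ge\frac{1-\beta^{L+1}}{1+\beta},
$$
by bounding the numerator and denominator separately. This is at least as strong as the bound in [9], which has $1-\beta^L$ in the numerator. Moreover, $1-\beta^{L+1}$ is exactly the factor by which SEvo rescales, so it cancels and leaves no limit to compute.

This note makes three contributions. **1)** We prove both theorems at full strength, each in a few lines. **2)** We obtain a single explicit rate that contains both original rates and avoids a small error in the original proof. **3)** We show that for odd $L$, including the default $L=3$ of [9], this rate can be improved only by a constant factor. The tools are classical, and Section 4 credits them.

## 2 Analysis of Structure-aware Embedding Evolution

We fix notation in Section 2.1 and state the results in Sections 2.2 and 2.3. All proofs are in Appendix A.

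### 2.1 Preliminaries

**Notation.** Let $\mathbf A\in\mathbb R^{n\times n}$ be a symmetric adjacency matrix with nonnegative weights and positive degrees, and let $\mathbf D$ be its diagonal degree matrix. The normalized matrix $\tilde{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ is symmetric and similar to the row-stochastic matrix $\mathbf D^{-1}\mathbf A$. Its eigenvalues therefore lie in $[-1,1]$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. Throughout, $\beta\in[0,1)$, the number of layers $L\ge0$ is an integer, and
$$
s:=1-\beta^{L+1}\in[1-\beta,\,1].
$$

**Smoothness.** For $\mathbf X\in\mathbb R^{n\times d}$, put $\mathcal J(\mathbf X):=\langle\mathbf X,(\mathbf I-\tilde{\mathbf A})\mathbf X\rangle$. Smaller values mean that $\mathbf X$ is smoother on the graph.

### 2.2 Structure-aware and Direction-aware Transformations

The following two properties were introduced in [9].

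**Definition 1 (Structure-aware transformation).** A map $\psi$ is *structure-aware* when $\mathcal J(\psi(\mathbf X))\le\mathcal J(\mathbf X)$ for every $\mathbf X$.

**Definition 2 (Direction-aware transformation).** A map $\psi$ is *direction-aware* when $\langle\psi(\mathbf X),\mathbf X\rangle>0$ for every $\mathbf X\ne\mathbf 0$.

Both candidates for $\psi$ are polynomials in $\tilde{\mathbf A}$. The *iterative approximation* [10] is $\hat\psi_{iter}(\mathbf X)=q_L(\tilde{\mathbf A})\mathbf X$, where
$$
q_0(\lambda)=1,\qquad q_l(\lambda)=1-\beta+\beta\lambda\,q_{l-1}(\lambda).\tag{1}
$$
The *Neumann series approximation* is $\hat\psi_{nsa}(\mathbf X)=p(\tilde{\mathbf A})\mathbf X$, where
$$
p(\lambda)=(1-\beta)\sum_{l=0}^L(\beta\lambda)^l.\tag{2}
$$
SEvo itself uses the rescaled map $\hat\psi=\hat\psi_{nsa}/s$.

**Theorem 1 (Xu et al. [9]).**

*(a) The map $\hat\psi_{iter}$ is direction-aware for every graph and every $L\ge0$ exactly when $\beta<1/2$.*

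*(b) The maps $\hat\psi_{nsa}$ and $\hat\psi$ are structure-aware and direction-aware for every graph, every $L\ge0$ and every $\beta\in[0,1)$.*

### 2.3 Convergence Analysis

Let the loss $\mathcal L:\mathbb R^{n\times d}\times\mathbb R^m\to\mathbb R$ be bounded below and have a $C$-Lipschitz gradient, where $C>0$. We assume neither convexity nor second derivatives. The embeddings $\mathbf E$ and the remaining parameters $\boldsymbol\theta$ are trained by
$$
\mathbf E_{t+1}=\mathbf E_t-\eta\,\hat\psi_{nsa}\big(\nabla_{\mathbf E}\mathcal L(\mathbf E_t,\boldsymbol\theta_t)\big),\qquad
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\frac1C\nabla_{\boldsymbol\theta}\mathcal L(\mathbf E_t,\boldsymbol\theta_t).\tag{3}
$$
Write $\epsilon:=\mathcal L(\mathbf E_0,\boldsymbol\theta_0)-\inf\mathcal L$.

**Theorem 2.** *Let $0<\eta\le1/(sC)$ and $\gamma:=C\eta s(1-\beta)$. For every $T\ge0$, the iterates (3) satisfy*
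$$
\min_{0\le t\le T}\|\nabla\mathcal L(\mathbf E_t,\boldsymbol\theta_t)\|^2\le\frac{2C\epsilon}{\gamma\,(T+1)}.\tag{4}
$$
*In particular,*
$$
\gamma=s(1-\beta)\ge(1-\beta)^2\quad\text{if }\eta=\frac1C,
\qquad\qquad
\gamma=1-\beta\quad\text{if }\eta=\frac1{(1-\beta^{L+1})C}.
$$

These two cases are the two rates of [9, Theorem 2].

**Remark 1.** Theorem 2 also implies the formal version in [9, Appendix A.2]. That version asserts (4) for the same two learning rates, with $\gamma$ replaced respectively by
$$
\frac{1-\beta}{1+\beta}(1-\beta^L)(1+\beta^{L+1})
\qquad\text{and}\qquad
\frac{1-\beta}{1+\beta}\cdot\frac{1-\beta^L}{s}.
$$
Since $1-\beta^L\le s$ and $1+\beta^{L+1}\le1+\beta$, these numbers are at most $s(1-\beta)$ and $1-\beta$.

The next result is not needed for either theorem. It shows how little the short argument loses.

**Proposition 1.** *Let $L$ be odd, let $\eta$ and $\gamma$ be as in Theorem 2, and let $T+1\ge1/\gamma$. On the graph consisting of a single edge, there are a nonnegative quadratic loss with $C$-Lipschitz gradient and an initial point with $\epsilon>0$ such that*
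$$
\min_{0\le t\le T}\|\nabla\mathcal L(\mathbf E_t,\boldsymbol\theta_t)\|^2\ge\frac{C\epsilon}{4\gamma\,(T+1)}.
$$

Two things follow for fixed odd $L$. **1)** Since $s\le(L+1)(1-\beta)$, neither exponent of $1-\beta$ in the two rates can be lowered. **2)** As $\beta\to1$, rescaling improves the worst-case behavior of the method itself, and not only the upper bound.

## 3 Comparison with the Original Proof

Table 1 lists the steps that are replaced. We keep from [9] the reduction to eigenvalues, the upper bound $p\le s$, the two-node counterexample, and the summation of a descent inequality over the stacked parameters.

*Table 1: Steps of the two proofs. Numbered results in the middle column refer to [9].*

| Step | Original proof | This note |
|---|---|---|
| Lower bound on $p$ | Reduction to odd degree, monotonicity by differentiation, paired summation (Fact 1, Lemma 1) | Bound a numerator and a denominator |
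| Positivity of $q_L$ | Lemma 1, cases $L\le1$, even $L$ and odd $L\ge3$, then a quartic inequality (Lemma 2) | One-line induction |
| Decrease per step | Two norm comparisons using matrix square roots (Lemma 4, Theorem 4) | Complete a square |
| Final rates | A separate case $L=0$ and two limits as $\beta\to1$ (Theorem 5) | Substitute $\eta$ |

The third row also repairs a small error. In [9, Appendix A.2], the largest eigenvalue of the joint preconditioner is $\max\{s\eta,\eta'\}$, where $\eta'$ is the learning rate of $\boldsymbol\theta$. For $\eta=\eta'=1/C$ it is evaluated there as $s/C$, although it equals $1/C$. With the correct value, that argument still gives the stated order, but it loses the factor $1+\beta^{L+1}$. By Remark 1, the published constant is nevertheless valid.

## 4 Related Work

**Graph smoothing** by the recursion (1) comes from Zhou et al. [10] and underlies APPNP [5]. Osher et al. [7] smooth gradients by inverting a matrix built from a one-dimensional Laplacian. The closest work is [9], to which Theorem 1 and the two rates are due. Its follow-up STAIR [8] invokes the convergence theorem without reproving it, and we know of no other proof of that theorem.

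**Polynomial preconditioning** by truncated Neumann series goes back to Dubois, Greenbaum and Rodrigue [4]. Adams [1] characterized when such preconditioners are positive definite. Reading their eigenvalues from the closed form of a geometric sum is standard in that literature. The closed form also appears in [9, Fact 1], where it is differentiated rather than bounded directly.

**Gradient methods with relative error** are treated by Bertsekas [3] and, with explicit nonconvex rates, by Ajalloeian and Stich [2]. The completed square in our proof is their descent estimate [2, Lemma 2] in the noiseless case. It rests on the usual quadratic upper bound for smooth functions [6]. We derive both below. These general results take the relative error as a hypothesis, and for SEvo it is supplied by inequality (5).

## 5 Conclusion and Future Work

The convergence theory of SEvo follows from one fact: the rescaled filter has its spectrum in $[\frac{1-\beta}{1+\beta},1]$ for every graph and every depth. This gives the original guarantees with a shorter proof and explicit constants. Like the theorem of [9], our analysis concerns exact gradients. The separate moment identity for AdamW in [9, Theorem 3] plays no role here, and convergence of that variant is left for future work.

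## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $\mathbf u_1,\dots,\mathbf u_n$ be an orthonormal eigenbasis of $\tilde{\mathbf A}$, with eigenvalues $\lambda_i\in[-1,1]$. For any real polynomial $h$,
$$
\langle h(\tilde{\mathbf A})\mathbf X,\mathbf X\rangle=\sum_i h(\lambda_i)\|\mathbf u_i^T\mathbf X\|^2,\qquad
\mathcal J\big(h(\tilde{\mathbf A})\mathbf X\big)=\sum_i(1-\lambda_i)\,h(\lambda_i)^2\|\mathbf u_i^T\mathbf X\|^2 .
$$
So $h(\tilde{\mathbf A})$ is direction-aware exactly when all $h(\lambda_i)>0$, and it is structure-aware if all $|h(\lambda_i)|\le1$. Fix $\lambda\in[-1,1]$.

*(a)* By (1), $|q_{l-1}(\lambda)|\le1$ implies $q_l(\lambda)\in[1-2\beta,1]\subseteq[-1,1]$. Induction from $q_0=1$ gives $q_L(\lambda)\ge1-2\beta$, which is positive if $\beta<1/2$. Conversely, the graph consisting of a single edge has eigenvalue $-1$, and $q_1(-1)=1-2\beta\le0$ if $\beta\ge1/2$.

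*(b)* Since $1-(\beta\lambda)^{L+1}\ge s>0$ and $0<1-\beta\lambda\le1+\beta$,
$$
\frac{(1-\beta)s}{1+\beta}\;\le\;(1-\beta)\,\frac{1-(\beta\lambda)^{L+1}}{1-\beta\lambda}\;=\;p(\lambda)\;\le\;(1-\beta)\sum_{l=0}^L\beta^l\;=\;s.\tag{5}
$$
Hence both $p(\lambda)$ and $p(\lambda)/s$ lie in $(0,1]$. $\square$

### A.2 Proof of Theorem 2

Stack the columns of $\mathbf E_t$ and the vector $\boldsymbol\theta_t$ into $\mathbf z_t$, and let $\mathbf g_t=\nabla\mathcal L(\mathbf z_t)$. Then (3) reads $\mathbf z_{t+1}=\mathbf z_t-\mathbf M\mathbf g_t/C$, where the symmetric block-diagonal matrix $\mathbf M$ has $d$ blocks $C\eta\,p(\tilde{\mathbf A})$ and one identity block.

Put $a:=\gamma/(1+\beta)$. Since $C\eta s\le1$, we have $a\le1-\beta$, and (5) places all eigenvalues of $\mathbf M$ in $[a,1]$. Thus $\|\mathbf g_t-\mathbf M\mathbf g_t\|\le(1-a)\|\mathbf g_t\|$.

For any step $\mathbf v$, the Lipschitz assumption gives
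$$
\mathcal L(\mathbf z_t+\mathbf v)-\mathcal L(\mathbf z_t)=\int_0^1\langle\nabla\mathcal L(\mathbf z_t+\tau\mathbf v),\mathbf v\rangle\,d\tau\le\langle\mathbf g_t,\mathbf v\rangle+\frac C2\|\mathbf v\|^2 .
$$
Take $\mathbf v=-\mathbf M\mathbf g_t/C$ and complete the square:
$$
2C\big(\mathcal L(\mathbf z_t)-\mathcal L(\mathbf z_{t+1})\big)\;\ge\;\|\mathbf g_t\|^2-\|\mathbf g_t-\mathbf M\mathbf g_t\|^2\;\ge\;a(2-a)\|\mathbf g_t\|^2\;\ge\;\gamma\|\mathbf g_t\|^2 ,
$$
where the last step uses $2-a\ge1+\beta$. Summing over $t=0,\dots,T$ gives $\gamma\sum_{t=0}^T\|\mathbf g_t\|^2\le2C\epsilon$, which implies (4). $\square$

### A.3 Proof of Proposition 1

Take $d=1$. On the single-edge graph, $\mathbf u=(1,-1)^T/\sqrt2$ has eigenvalue $-1$. For odd $L$, the lower bound in (5) is an equality at $\lambda=-1$. Hence $C\eta\,p(\tilde{\mathbf A})\mathbf u=a\mathbf u$, where $a=\gamma/(1+\beta)\le\gamma$. Set
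$$
\mu:=\frac{C}{4\gamma(T+1)}\le C,\qquad
\mathcal L(\mathbf E,\boldsymbol\theta):=\frac\mu2\|\mathbf E\|^2,\qquad
\mathbf E_0:=\mathbf u .
$$
Then $\epsilon=\mu/2$ and $\mathbf E_t=(1-a\mu/C)^t\,\mathbf u$, with $a\mu/C\le1/(4(T+1))$. For $t\le T$, Bernoulli's inequality gives
$$
\|\nabla\mathcal L(\mathbf E_t,\boldsymbol\theta_t)\|^2=\mu^2\Big(1-\frac{a\mu}C\Big)^{2t}\ge\mu^2\Big(1-\frac{2t}{4(T+1)}\Big)\ge\frac{\mu^2}2=\frac{C\epsilon}{4\gamma(T+1)}.\qquad\square
$$
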